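# The Price of Decentralization in Instrumental Variable Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaido and Wüthrich (2021) estimate the instrumental variable quantile regression model by a Nash equilibrium of a game among convex quantile regressions. They prove asymptotic normality and bootstrap consistency in fixed dimension. We determine the accuracy of these approximations and the range of dimensions in which they hold. With $N$ observations and $p$ regressors, $d_D$ of them endogenous, the normal approximation to any linear contrast has error at most $\sqrt{d_D}\,p/\sqrt N$ up to logarithms, whichever equilibrium is reported. The same bound holds for the coverage error of percentile and basic bootstrap intervals. We give matching lower bounds for the normal approximation and the percentile method. Thus $d_Dp^2=o(N)$ is necessary and, up to logarithms, sufficient for inference that is valid for every equilibrium.

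## 1. Introduction

The instrumental variable quantile regression (IVQR) model of Chernozhukov and Hansen (2005, 2006) extends the quantile regression (QR) of Koenker and Bassett (1978) to endogenous regressors. Its sample moments are discontinuous and are generally not the gradient of any objective function. Kaido and Wüthrich (2021), henceforth KW, assign the exogenous coefficients to one player and each endogenous coefficient to a further player. Every player solves a convex QR, and the estimator is a fixed point of the best responses. Their Theorems 1 and 2 establish asymptotic normality and bootstrap consistency. These theorems hold the dimension fixed and give no error bounds, although the method is intended for models with many controls.

In this paper, we replace both theorems by finite-sample bounds. Let $p$ be the number of regressors and $d_D$ the number of endogenous ones. Up to logarithms, the error of the normal approximation and the coverage error of the empirical bootstrap are at most
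$$\sqrt{d_D}\,p/\sqrt N .$$
In fixed dimension this is nearly $N^{-1/2}$, whereas the available linear expansions of IVQR estimators lead to errors of order $N^{-1/4}$. The bounds hold for every choice of equilibrium and allow discrete regressors and instruments.

We also show that the rate is sharp. The sample game can have many equilibria, because the players need not agree on how to treat observations with zero residual. Each endogenous moment equation may then be violated by about $p/N$, and the $d_D$ violations can accumulate in one contrast. With a bounded number of endogenous regressors, the method tolerates almost $N^{1/2}$ controls. If a fixed fraction of the regressors is endogenous, the threshold drops to $N^{1/3}$. The factor $\sqrt{d_D}$ is a cost of decentralization itself: a logarithmic number of Newton steps removes it.

The upper bounds do not use a linear expansion of the estimator. We separate the observations close to the true quantile hyperplane from the rest. The distant observations enter only through their sum, which we couple with a Gaussian vector. Integrating out one Gaussian coordinate turns each probability of interest into a smooth function of a remainder. We then need only the mean and variance of that remainder, which we bound by deleting one or two observations.

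### 1.1. Literature

The closest work on IVQR is by Franguridi, Gafarov, and Wüthrich (2020). In fixed dimension, they obtain linear expansions with a remainder of nearly $N^{-3/4}$ and show that exact moment estimators agree to nearly $N^{-1}$. For exogenous QR in fixed dimension, De Angelis, Hall, and Young (1993) give Edgeworth expansions, and Portnoy (2012) gives a nearly root-$N$ normal approximation. Portnoy starts from the exact density of the linear programming solution, an approach that Franguridi et al. note is difficult to extend to IVQR. The heuristic that a centered remainder should matter only through its variance is also described by Portnoy.

For exogenous QR in growing dimension, see Belloni et al. (2019) and He et al. (2023). The latter prove normality of a smoothed estimator when $p^{8/3}=o(N)$. Lin et al. (2024) study the barrier $p^2=o(N)$ for smooth Z-estimators. These results do not cover equilibria of a non-smooth game. It has long been known that coordinatewise minimization of a non-smooth function can stall (Warga, 1963). Our lower bound measures the effect of this phenomenon on inference.

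For a sample quantile, the bootstrap distribution has an error of about $N^{-1/4}$ (Singh, 1981), while bootstrap intervals have coverage error of order $N^{-1/2}$ (Falk and Kaufmann, 1991). We know of no earlier bound of the second kind for unsmoothed IVQR. Horowitz (1998) and Kaplan and Sun (2017) obtain higher-order results by smoothing the estimator. Here smoothing is only a proof device.

Three further ideas are borrowed. Our Gaussian coupling is a high-probability version of the martingale embedding argument of Eldan, Mikulincer, and Zhai (2020). Leave-one-out analysis is familiar from high-dimensional regression (El Karoui et al., 2013). Iterated Newton corrections for IVQR are due to Zhu (2018).

### 1.2. Organization of the Paper

Section 2 states the assumptions. Section 3 describes the sample game and its equilibria. Section 4 contains the upper and lower bounds, and Section 5 concludes. The proofs are in the appendix.

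## 2. Setup and Model

We observe $N\ge3$ independent copies of $(Y,D,X,Z)$. The exogenous regressors $X$ have dimension $d_X\geq1$. The endogenous regressors $D$ and the instruments $Z$ have dimension $d_D\ge1$. Put $p=d_X+d_D$, fix $\tau\in(0,1)$, and write $\theta=(\theta_1',\theta_{-1}')'$ for the coefficients on $X$ and $D$. The only implication of the linear IVQR model that we use is
$$P(\varepsilon\le0\mid X,Z)=\tau,\qquad \varepsilon:=Y-X'\theta_1^*-D'\theta_{-1}^*.\tag{2.1}$$
Let
$$\Psi_P(\theta):=E\big[(1\{Y\le X'\theta_1+D'\theta_{-1}\}-\tau)(X',Z')'\big],$$
and let $\Psi_N$ be its sample analog.

KW shift $D$ and $Z$ to make them positive, which makes the raw design ill-conditioned when $d_D$ is large. We therefore allow linear functions of $X$ to be removed before imposing regularity conditions. For nonrandom matrices $\Pi_D$ and $\Pi_Z$, which may be zero and need not be known, define
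$$R:=\begin{pmatrix}X\\ D-\Pi_DX\end{pmatrix},\qquad S:=\begin{pmatrix}X\\ Z-\Pi_ZX\end{pmatrix},\qquad \delta(\theta):=\begin{pmatrix}I&\Pi_D'\\0&I\end{pmatrix}(\theta-\theta^*).$$
The residual at $\theta$ is $\varepsilon-R'\delta(\theta)$. Let $\psi(\delta):=E[(1\{\varepsilon\le R'\delta\}-\tau)S]$. Throughout, $\|\cdot\|$ is the Euclidean or operator norm.

**Assumption 1.** For some $\Pi_D$, $\Pi_Z$, and $\kappa\ge1$:

1. Equation (2.1) holds. Almost surely, $D_j\ne0$ and $Z_j/D_j\ge0$ for every $j$.
2. Given $(D,X,Z)$, the error $\varepsilon$ has a density $f$ that is bounded by $\kappa$ and $\kappa$-Lipschitz.
3. $E\exp(\xi^2/\kappa^2)\le2$ whenever $\xi$ is a coordinate of $Z$, or is $u'R$ or $u'S$ for a unit vector $u$.
4. The matrix $\Gamma:=E[f(0\mid D,X,Z)SR']$ is invertible, and $\|\Gamma^{-1}\|\le\kappa$.
5. The closed parameter space $\Theta$ contains $\{\theta:\|\delta(\theta)\|\le1/\kappa\}$. For all $\theta\in\Theta$, $\|\psi(\delta(\theta))\|\ge\min\{\|\delta(\theta)\|,1\}/\kappa$.

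The distribution and the dimensions may change with $N$. Parts 2 and 3 are stronger than the continuity and moment conditions of KW. Parts 4 and 5 quantify identification. For a fixed distribution and compact $\Theta$, they hold if $\theta^*$ is interior, is the only root of $\Psi_P$, and has a nonsingular Jacobian. The proof in KW uses these properties too. We need neither a contraction condition nor bounded support of $D$.

With $J_\Psi$ the Jacobian of $\Psi_P$ at $\theta^*$, the asymptotic variance found by KW (Theorem 1 and Corollary 2) is
$$V:=\tau(1-\tau)J_\Psi^{-1}E[(X',Z')'(X',Z')](J_\Psi^{-1})'.$$

## 3. Decentralization

There are $J=d_D+1$ players. Player 1 chooses $\theta_1$, and player $j\ge2$ chooses the coefficient $\theta_j$ on $D_{j-1}$. With $\rho_\tau(u)=u(\tau-1\{u<0\})$, their losses are
$$Q_{N,1}(\theta):=\frac1N\sum_i\rho_\tau(Y_i-X_i'\theta_1-D_i'\theta_{-1}),$$
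$$Q_{N,j}(\theta):=\frac1N\sum_i\rho_\tau(Y_i-X_i'\theta_1-D_i'\theta_{-1})\frac{Z_{i,j-1}}{D_{i,j-1}},\qquad j\ge2.$$
Player $j$ *best responds* at $\theta$ if $\theta_j$ minimizes $Q_{N,j}(\cdot,\theta_{-j})$. An *equilibrium* is a point at which all players best respond.

To allow for numerical error, call $\theta$ an *$e$-equilibrium* if each player best responds at some point whose residuals all differ from those of $\theta$ by at most $e$. This covers the stopping rule of KW. Indeed, let $\hat M$ be their sequential best response map, and suppose player 1 best responds at $\theta$. The intermediate points of one sweep of $\hat M$ show that $\theta$ is an $e$-equilibrium with
$$e=\|\theta_{-1}-\hat M(\theta_{-1})\|\max_i\|D_i\|.$$

In what follows, $c$ is an absolute constant and $C$ depends only on $(\tau,\kappa)$. An event holds *with overwhelming probability* (w.o.p.) if, for every $m$, it fails with probability at most $C_mN^{-m}$, where $C_m$ depends only on $(m,\tau,\kappa)$.

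**Proposition 1.** *Suppose that Assumption 1 holds and $p\le\sqrt N$. Then, w.o.p., the following hold in the sample and in an empirical bootstrap sample.*

*(i) $\Theta$ contains an equilibrium.*

*(ii) Every $e$-equilibrium $\theta$ satisfies*
$$\Big\|\sum_i(1\{\varepsilon_i\le R_i'\delta(\theta)\}-\tau)S_i\Big\|\le C\sqrt{d_D}\,(p+Ne)\log^cN.$$

## 4. Asymptotic Theory

### 4.1. Estimators

Fix a tolerance $e_N\ge0$. A *decentralization estimator* is any statistic $\hat\theta_N$ that is an $e_N$-equilibrium in $\Theta$ whenever $\Theta$ contains an equilibrium. Its bootstrap version $\hat\theta_N^*$ has the same property for $N$ observations drawn from the sample with replacement. The two selection rules are arbitrary and may differ. Define
$$\eta_N:=\frac{\sqrt{d_D}\,(p+Ne_N)}{\sqrt N},\qquad \sigma_a^2:=a'Va.$$
If $e_N\le p/N$, then $\eta_N$ is of order $\sqrt{d_D}\,p/\sqrt N$.

### 4.2. Normal Approximation and Bootstrap Coverage

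Let $\Phi$ and $\phi$ be the standard normal distribution function and density.

**Theorem 1.** *Suppose that Assumption 1 holds. Every decentralization estimator satisfies*
$$\sup_{a\ne0}\sup_{t\in\mathbb R}\Big|P\Big(\frac{\sqrt N\,a'(\hat\theta_N-\theta^*)}{\sigma_a}\le t\Big)-\Phi(t)\Big|\le C\eta_N\log^cN.$$

When the right side tends to zero, the Cramér–Wold device gives joint asymptotic normality of any fixed number of standardized contrasts. In fixed dimension, this is the conclusion of Theorem 1 in KW.

Let $P^*$ denote probability given the sample, and let
$$q_a^*(\alpha):=\inf\{x:P^*(a'\hat\theta_N^*\le x)\ge\alpha\}.$$
The percentile method uses $q_a^*(\alpha)$ as a lower confidence bound. The basic method, which is the one described by KW, uses $2a'\hat\theta_N-q_a^*(\alpha)$ as an upper bound.

**Theorem 2.** *Suppose that Assumption 1 holds. For every decentralization estimator and all $a\neq0$, $t\in\mathbb R$, and $\alpha\in(0,1)$:*

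*(i) The bootstrap distribution satisfies*
$$E\Big|P^*\Big(\frac{\sqrt N\,a'(\hat\theta_N^*-\hat\theta_N)}{\sigma_a}\le t\Big)-\Phi(t)\Big|\le C\big(\eta_N+(p/N)^{1/4}\big)\log^cN.$$

*(ii) The coverage probabilities satisfy*
$$\big|P\big(q_a^*(\alpha)\le a'\theta^*\big)-(1-\alpha)\big|\le C\eta_N\log^cN,$$
$$\big|P\big(a'\theta^*\le2a'\hat\theta_N-q_a^*(\alpha)\big)-(1-\alpha)\big|\le C\eta_N\log^cN.$$
*The same bounds hold with strict inequalities in the two events, and hence for equal-tailed intervals.*

The term $(p/N)^{1/4}$ is absent from part (ii) because the leading error of the bootstrap distribution averages out over samples. The bootstrap of KW therefore has nearly root-$N$ coverage accuracy in fixed dimension, without a bandwidth or a variance estimate.

### 4.3. Sharpness

The rate cannot be improved even in a Gaussian design in which all the weights $Z_j/D_j$ equal one.

**Theorem 3.** *Let $\tau=1/2$, $Z=D$, $\theta^*=0$, $\Theta=\mathbb R^p$, and $(X',D',Y)'\sim N(0,I_{p+1})$. Assumption 1 then holds with an absolute $\kappa$. Let $a=(0',\mathbf 1_{d_D}')'/\sqrt{d_D}$. Suppose that $p\le N/4$, and that either $d_D=1$ or $p\ge\log^5N$.*

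*There are an absolute constant $c_0>0$ and a rule for selecting an exact equilibrium, used in both the sample and the bootstrap sample, such that for all large $N$,*
$$P(a'\hat\theta_N=0)\ge c_0\min\{1,\sqrt{d_D}\,p/\sqrt N\},\tag{4.1}$$
$$\sup_{\alpha}\big|P(q_a^*(\alpha)\le a'\theta^*)-(1-\alpha)\big|\ge c_0\min\{1,\sqrt{d_D}\,p/\sqrt N\}.\tag{4.2}$$
*If $d_Dp^2/N\to\infty$, the probability in (4.1) tends to one.*

A law with an atom is at Kolmogorov distance at least half the mass of that atom from every continuous law. Thus (4.1) matches Theorem 1 up to logarithms, and no deterministic recentering or rescaling helps. In particular, $d_Dp^2=o(N)$ is necessary for all equilibria to be asymptotically normal.

**Remark 4.1.** The rule reports the median regression fit under the restriction $a'\theta=0$ if that fit is an equilibrium, and the unrestricted fit otherwise. For $d_D=1$, the first case occurs when the sequential algorithm started at $\theta_2=0$ stops immediately. The theorem concerns the worst selection rule. It does not assert that every algorithm selects a bad equilibrium. ∎

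The loss can be repaired after an equilibrium has been computed. Let $\hat\varepsilon_i$ be the residuals at $\hat\theta_N$, and form the kernel estimator in the style of Powell (1986),
$$\hat J:=\frac1{2N^{2/3}}\sum_i1\{|\hat\varepsilon_i|\le N^{-1/3}\}(X_i',Z_i')'(X_i',D_i').$$

**Corollary 1.** *Suppose that Assumption 1 holds and $e_N=0$. Starting from $\hat\theta_N$, apply the update $\theta\mapsto\theta-\hat J^{-1}\Psi_N(\theta)$ a total of $\lceil\log_2N\rceil$ times, making no update if $\hat J$ is singular. Do the same in the bootstrap sample. Theorems 1 and 2 hold for the resulting estimators with $p/\sqrt N$ in place of $\eta_N$.*

## 5. Conclusion

Up to logarithms, the worst-case error of inference based on decentralization is $\sqrt{d_D}\,p/\sqrt N$. This supports the use of the method with many controls and few endogenous regressors, and shows when an equilibrium should be refined before it is reported. We have not optimized the logarithmic factors. Uniformity in $\tau$ and weak identification are not covered by our results.

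## Appendix A. Notation

Let $\ell:=\log N$. We write $x\lesssim y$ for $x\le C\ell^cy$, and $\tilde O(y)$ for a quantity whose norm is $\lesssim y$. For the upper bounds we may assume that $N$ is large and $p\le\sqrt N$. For Theorems 1 and 2 we may also assume $\eta_N\le1$. Otherwise the claims are trivial.

Polynomially many events that each hold w.o.p. hold together w.o.p. Whenever we take expectations in a bound that holds w.o.p., the variables involved have second moments bounded by a power of $N$. The exceptional event is then negligible by the Cauchy–Schwarz inequality.

Put $H:=\Gamma^{-1}S$ and $\Sigma:=\tau(1-\tau)E[HH']$. Since $\|\Gamma\|\le C$ and $\|\Gamma^{-1}\|\le\kappa$, the vector $H$ is sub-Gaussian with constant $C$. Moreover,
$$E[f(0\mid D,X,Z)HR']=I,\qquad \Gamma^{-1}\psi(\delta)=\delta+O(\|\delta\|^2).\tag{A.1}$$
The first identity and Cauchy–Schwarz give $E(u'H)^2\ge1/C$ for unit $u$. Hence the eigenvalues of $\Sigma$ lie in $[1/C,C]$. The matrix $\Sigma$ is $V$ expressed in the coordinates $\delta$.

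A weight vector $w$ is *regular* if its entries are integers in $[0,\ell]$ and $N-2\ell\le\sum_iw_i\le N$. Define
$$F_w(\delta):=\sum_iw_iH_i(1\{\varepsilon_i\le R_i'\delta\}-\tau).$$
The sample corresponds to $w=\mathbf 1$. The bootstrap sample corresponds to multinomial counts $w^*$ independent of the data. These are regular w.o.p., because $P(\max_iw_i^*\ge m)\le N/m!$. Statements proved uniformly for nonrandom regular $w$ therefore apply to $w^*$.

Fix a large absolute constant $k$ and set
$$r_0:=\ell^k\sqrt{p/N},\qquad r:=\ell^2r_0,\qquad h:=\ell^kp/N,\qquad\mathcal B:=\{\delta:\|\delta\|\le r_0\}.$$
Wherever we use that $k$ is large, the competing powers of $\ell$ do not depend on $k$. Note that $h\le r_0\le r\lesssim N^{-1/4}$. Finally, $K$ denotes the distribution function of the uniform law on $[-1,1]$.

## Appendix B. Proofs of the Results in Section 3

**Proof of Proposition 1.** We work on the event of Lemma 1 below.

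(i) For $0<b\le1/N$, let $F_w^b$ be $F_w$ with the indicators replaced by $K((R_i'\delta-\varepsilon_i)/b)$. Parts (a) and (c) of Lemma 1 give $F_w^b=F_w+\tilde O(p)$. By part (d) and (A.1), on the sphere $\|\delta\|=r_0$,
$$\delta'F_w^b(\delta)\ge Nr_0^2(1-Cr_0)-r_0\,\tilde O(\sqrt{Np})>0,$$
since $k$ is large. By Brouwer's theorem, the continuous map $F_w^b$ has a zero in $\mathcal B$.

Let $b\to0$ along a subsequence on which the zeros and the $N$ values of $K$ converge. We obtain $\delta\in\mathcal B$ and numbers $s_i\in[0,1]$ such that $\sum_iw_i(s_i-\tau)H_i=0$, with $s_i=1\{\varepsilon_i<R_i'\delta\}$ whenever the residual is nonzero. The same equation then holds with $X_i$ or $Z_i$ in place of $H_i$. These are the subgradient conditions of the players' convex problems.

(ii) Let $\delta$ correspond to an $e$-equilibrium. Put $s_i:=1\{\varepsilon_i\le R_i'\delta\}$ and $I:=\{i:|\varepsilon_i-R_i'\delta|\le e\}$, so that $|I|\lesssim p+Ne$. The subgradient conditions provide numbers $s_i^{(j)}\in[0,1]$, equal to $s_i$ for $i\notin I$, such that
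$$\sum_iw_i(s_i^{(1)}-\tau)X_i=0,\qquad\sum_iw_i(s_i^{(j+1)}-\tau)Z_{ij}=0.$$
The first block of $\sum_iw_i(s_i-\tau)S_i$ is therefore $\sum_{i\in I}w_i(s_i-s_i^{(1)})X_i$. Its norm is $\lesssim p+|I|$ by Lemma 1(a). The $j$th remaining coordinate is
$$\sum_{i\in I}w_i\big\{(s_i-s_i^{(j+1)})Z_{ij}-(s_i-s_i^{(1)})(\Pi_ZX_i)_j\big\}.$$
W.o.p., all coordinates of all $Z_i$ and $S_i$ are at most $\ell$ in absolute value. Each of these $d_D$ sums is then $\tilde O(|I|)$, which proves the claim. ∎

We record a consequence. Suppose $\sqrt{d_D}(p+Ne)\le\sqrt{Np}$, which holds if $e=0$, and also if $e=e_N$ and $\eta_N\le1$. Part (ii), Lemma 1(d), and Assumption 1.5 show that, w.o.p., every $e$-equilibrium in $\Theta$ has $\|\delta\|\lesssim\sqrt{p/N}$. Since $k$ is large,
$$\|\delta\|+\|F_w(\delta)\|/N\le r_0/20.\tag{B.1}$$

**Lemma 1.** *Let $w$ be regular. W.o.p., the following hold for all unit vectors $u,v$, all index sets $I$, and all intersections $\mathcal C$ of at most four half-spaces in the space of $(\varepsilon,R,H)$.*

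*(a) $\sum_{i\in I}\{(v'H_i)^2+(v'R_i)^2\}\lesssim p+|I|$. Consequently, $\|\sum_{i\in I}w_ib_iH_i\|\lesssim p+|I|$ whenever $|b_i|\le1$.*

*(b) If $\varphi$ is $1_{\mathcal C}$ multiplied by $1$, $v'H$, $(v'H)(u'R)$, or $(v'H)(u'H)$, then*
$$\Big|\sum_iw_i(\varphi_i-E\varphi)\Big|\lesssim\sqrt{NpP(\mathcal C)}+p.$$

*(c) $\#\{i:|\varepsilon_i-R_i'\delta|\le b\}\lesssim p+Nb$ for all $\delta$ and $b\geq0$, and $\#\{i:|u'R_i|>\ell\}\lesssim p$.*

*(d) $\sup_\delta\|F_w(\delta)-N\Gamma^{-1}\psi(\delta)\|\lesssim\sqrt{Np}$.*

*Proof.* For fixed $v$ and $I$, Markov's inequality gives $P(\sum_{i\in I}(v'H_i)^2>Cx)\le2^{|I|}e^{-x}$. Take a union bound over a $1/4$-net of the sphere, of size at most $9^p$, and over the at most $N^m$ sets of each size $m$. This bounds the quadratic form by $C(p+|I|\ell+\ell^2)$ w.o.p. The same argument applies to $R$. The second claim in (a) follows by Cauchy–Schwarz.

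Next we use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron, Bousquet, and Lugosi, 2005, Theorem 5.1). For $n$ i.i.d. observations and a class of sets of VC dimension $m$, with probability at least $1-8e^{-y}$, every set $\mathcal C$ in the class satisfies
$$\Big|\sum_{i\le n}(1_{\mathcal C,i}-P(\mathcal C))\Big|\le C\big(\sqrt{nP(\mathcal C)x}+x\big),\qquad x=m\log(2n+1)+y.$$
Intersections of at most eight half-spaces have $m\le Cp$. A weighted sum is a sum of at most $\ell$ unweighted sums, over the sets $\{i:w_i\ge j\}$. Taking $y=\ell^2$ proves (b) for indicators of such intersections. Applied with unit weights, this also gives (c), and the analog of its second claim for $H$.

For the remaining $\varphi$, replace each linear factor $x$ by
$$x1\{|x|\le\ell\}=\int_0^\ell\big(1\{t<x\le\ell\}-1\{-\ell\le x<-t\}\big)\,dt.$$
Only $\tilde O(p)$ observations are affected. By (a), the sum changes by $\tilde O(p)$, and its mean changes negligibly. Integrating the bound for indicators proves (b). Part (d) follows from (b). ∎

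## Appendix C. Proofs of the Results in Section 4

### C.1. A Smooth Surrogate for the Estimator

Call observation $i$ *near* if $\varepsilon_i\in\mathcal N:=(-\tau r,(1-\tau)r]$, and *far* otherwise. The *near data* consist of the near indices and the corresponding observations. Define
$$m_i(\delta):=H_i1\{\varepsilon_i\in\mathcal N\}\Big\{K\Big(\frac{R_i'\delta-\varepsilon_i}h\Big)-\tau\Big\},\qquad F_w^{\rm far}:=\sum_{i\text{ far}}w_iH_i(1\{\varepsilon_i\le0\}-\tau).$$
With $\pi$ the projection onto $\mathcal B$, let
$$\nu_w(\delta):=\frac1N\sum_iw_im_i(\pi\delta)-\pi\delta .$$
If this map fails to be $\ell^{-1}$-Lipschitz and bounded by one, redefine it to be zero. The equation $\delta+\nu_w(\delta)=x$ then always has a unique solution $\delta_w(x)$, which is 2-Lipschitz in $x$.

Lemma 2 below shows that, w.o.p., no redefinition occurs and
$$\sup_{\delta\in\mathcal B}\big\|F_w(\delta)-F_w^{\rm far}-N\{\delta+\nu_w(\delta)\}\big\|\lesssim p.\tag{C.1}$$
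Lemma 3 constructs $N(0,\Sigma)$ vectors $G$ and $G^*$ such that, w.o.p.,
$$\|F_{\mathbf 1}^{\rm far}+\sqrt NG\|+\|F_{w^*}^{\rm far}+\sqrt N(G+G^*)\|\lesssim p.\tag{C.2}$$

Every contrast of $\theta-\theta^*$ is a contrast of $\delta$. We may therefore fix $a$ with $a'\Sigma a=1$ and study
$$T:=\sqrt Na'\delta(\hat\theta_N),\qquad T^*:=\sqrt Na'\delta(\hat\theta_N^*).$$
Their surrogates are
$$\tilde T:=\sqrt Na'\delta_{\mathbf 1}(G/\sqrt N),\qquad\tilde T^*:=\sqrt Na'\delta_{w^*}((G+G^*)/\sqrt N).$$
Proposition 1, (B.1), (C.1), and (C.2) give, w.o.p.,
$$|T-\tilde T|+|T^*-\tilde T^*|\lesssim\eta_N.\tag{C.3}$$
This is the only property of the estimators used in the proofs of Theorems 1 and 2.

The surrogates depend only on the near data, the counts of the near observations, $G$, and $G^*$. By Lemma 3, these objects have the same joint law as in the *product model*, in which the sample, $w^*$, $G$, and $G^*$ are independent. The conditional law of $\tilde T^*$ given the sample and $G$ is also the same function of the near data and $G$ in both models. We compute with the surrogates in the product model, where $E^*$ denotes integration over $(w^*,G^*)$.

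Put $v:=\Sigma a$, $g:=a'G$, and $G_\perp:=G-vg$, and define $G_\perp^*$ likewise. Then $g$ is standard normal and independent of $G_\perp$, and $a'G_\perp=0$. For $t\in\mathbb R$ and $y$ with $a'y=0$, let $d_w(t,y)$ be the fixed point of the contraction
$$d\mapsto(tv+y)/\sqrt N-(I-va')\nu_w(d).$$
Set $\zeta_w(t,y):=\sqrt Na'\nu_w(d_w(t,y))$. This function is bounded by $C\sqrt N$ and is $(C/\ell)$-Lipschitz in $t$. The point $d=d_w(t,y)$ satisfies
$$\sqrt Na'd=t,\qquad d+\nu_w(d)=\{(t+\zeta_w(t,y))v+y\}/\sqrt N.$$
Hence $x\mapsto\sqrt Na'\delta_w((xv+y)/\sqrt N)$ is the inverse of the increasing bijection $t\mapsto t+\zeta_w(t,y)$.

Abbreviate $\zeta(t):=\zeta_{\mathbf 1}(t,G_\perp)$ and $\zeta^*(t):=\zeta_{w^*}(t,G_\perp+G_\perp^*)$. Let $\omega$ collect the sample and $G_\perp$. We have shown that $g=\tilde T+\zeta(\tilde T)$ and
$$P(\tilde T\le t\mid\omega)=\Phi(t+\zeta(t))=:\Xi(t),\tag{C.4}$$
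$$P(\tilde T^*\le t\mid\omega,g)=E^*\Phi(t+\zeta^*(t)-g)=:B(t).\tag{C.5}$$

Finally, for $\beta\in\{0,2\}$, $\iota:=\beta-1$, and $z\in\mathbb R$, let $t_z$ be the unique solution of
$$\iota t+E^*\zeta^*(\beta t)-\zeta(t)=z.\tag{C.6}$$
It is a function of $\omega$. Lemma 4 shows that if $t$ is a constant, $\tilde T$ plus a constant, $t_z$, or $\beta t_z$, then, uniformly over these choices,
$$|E\zeta(t)|+|E\zeta^*(t)|\lesssim\frac p{\sqrt N},\qquad E\zeta(t)^2+E\zeta^*(t)^2\lesssim\sqrt{\frac pN}+\frac{p^2}N\lesssim\frac p{\sqrt N}.\tag{C.7}$$

### C.2. Proofs of the Main Results

**Proof of Theorem 1.** By (C.4), Taylor's theorem, and (C.7),
$$P(\tilde T\le t)=\Phi(t)+\phi(t)E\zeta(t)+O(E\zeta(t)^2)=\Phi(t)+\tilde O(p/\sqrt N),$$
uniformly in $t$. The result follows from (C.3), because $\Phi$ is Lipschitz. ∎

**Proof of Theorem 2.** The function $B$ is 1-Lipschitz. Since $w^*$ is independent of the sample and $G$, conditioning on $G$ does not change the bootstrap law of $T^*$. By Markov's inequality, the conditional probability that (C.3) fails is at most $1/N$ w.o.p. Therefore, w.o.p.,
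$$\sup_x|P^*(T^*\le x)-B(x)|\lesssim\eta_N.\tag{C.8}$$

(i) By (C.3), (C.5), and (C.8), w.o.p.,
$$P^*(T^*-T\le t)=E^*\Phi\big(t+\zeta^*(\tilde T+t)-\zeta(\tilde T)\big)+\tilde O(\eta_N).$$
The claim follows from the second-moment bound in (C.7).

(ii) The two coverage events are $\{P^*(T^*\le\beta T)\ge\alpha\}$, with $\beta=0$ and $\beta=2$ respectively. As in (i), w.o.p.,
$$P^*(T^*\le\beta T)=U(\tilde T)+\tilde O(\eta_N),\qquad U(t):=E^*\Phi\big(\iota t+\zeta^*(\beta t)-\zeta(t)\big).$$
The same approximation holds for $P^*(T^*<\beta T)$. Each strict coverage event contains $\{P^*(T^*<\beta T)>\alpha\}$ and is contained in the weak one. It therefore suffices to show, uniformly in $\alpha$, that
$$P(U(\tilde T)\ge\alpha)=1-\alpha+\tilde O(p/\sqrt N).$$

The function $U$ is determined by $\omega$. It is a continuous bijection from $\mathbb R$ to $(0,1)$, increasing if $\iota=1$ and decreasing if $\iota=-1$. Let $s_\alpha:=U^{-1}(\alpha)$ and $z:=\Phi^{-1}(\alpha)$. By (C.4), we must prove
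$$E\,\Xi(s_\alpha)=\Phi(\iota z)+\tilde O(p/\sqrt N).\tag{C.9}$$

We first prove this with $t_z$ in place of $s_\alpha$. By (C.6),
$$t_z+\zeta(t_z)=\iota z+\Delta,\qquad\Delta:=(1+\iota)\zeta(t_z)-\iota E^*\zeta^*(\beta t_z).$$
By (C.7) and Jensen's inequality, $|E\Delta|+E\Delta^2\lesssim p/\sqrt N$. Taylor's theorem gives $E\,\Xi(t_z)=\Phi(\iota z)+\tilde O(p/\sqrt N)$.

It remains to compare $t_z$ with $s_\alpha$. The argument of $\Phi$ in $U(t_z)$ has $E^*$-mean $z$, so
$$E|U(t_z)-U(s_\alpha)|\le E\zeta^*(\beta t_z)^2\lesssim p/\sqrt N.\tag{C.10}$$
Consider the event
$$\mathcal E:=\big\{|\zeta(0)|\le1/\ell,\ \ E^*1\{|\zeta^*(0)|>1/\ell\}\le1/2\big\}.$$
By (C.7) and Markov's inequality, $P(\mathcal E^c)\lesssim p/\sqrt N$.

On $\mathcal E$, the Lipschitz bounds give $|\zeta(t)|\le C/\sqrt\ell$ for all $|t|\le2\sqrt\ell$. The same holds for $\zeta^*(\beta t)$ with conditional probability at least $1/2$. A shift of this size changes $\phi(t)$ by a bounded factor. Also, the arguments of $\Phi$ in $\Xi$ and $U$ have slopes between $1/2$ and $2$ in absolute value, with signs that are not random. Hence $\Xi'(t)\le C\phi(t)$ and $|U'(t)|\ge\phi(t)/C$ for almost all $|t|\le2\sqrt\ell$.

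On $\mathcal E$, the distribution function $\Xi$ puts mass at most $C/N$ outside this interval. It follows that
$$|\Xi(t_z)-\Xi(s_\alpha)|\le C|U(t_z)-U(s_\alpha)|+C/N\quad\text{on }\mathcal E.$$
Together with (C.10), this proves (C.9). ∎

**Proof of Theorem 3.** Take $\Pi_D=\Pi_Z=0$. Then $\Gamma=\phi(0)I$ and $\psi(\delta)=\phi(0)\delta/\sqrt{1+\|\delta\|^2}$, so Assumption 1 holds. All players share the least absolute deviations (LAD) loss. The unrestricted LAD fit is therefore an equilibrium, and the rule in Remark 4.1 always selects one.

*Step 1: the restricted fit.* Fix integer weights $w$ with $0\le w_i\le\ell$, at least $N/2$ positive entries, and $\sum_iw_i^2\le4N$. These conditions hold for $w=\mathbf 1$. They hold for $w^*$ with probability at least $1/3$ when $N$ is large: the first two hold with probability tending to one, and $E\sum_i(w_i^*)^2<2N$. Discard the observations with weight zero.

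Let $\chi_i:=a'R_i$, $R_i^\perp:=R_i-a\chi_i$, and $q:=p-1$. Let $\theta^\circ$ be a vertex solution of the weighted LAD problem over $a^\perp$. Almost surely, its set $I$ of zero residuals has exactly $q$ elements. Optimality gives numbers $\sigma_i\in[-1,1]$, equal to the signs of the residuals for $i\notin I$, with
$$\sum_iw_i\sigma_iR_i^\perp=0.\tag{C.11}$$
For each fixed set $I$ and pattern of signs outside $I$, the solution $(\sigma_i)_{i\in I}$ of (C.11) has a density. Hence, almost surely, $|\sigma_i|<1$ on $I$ and the fit is unique. The unrestricted fit is unique for the same reason. The pair $(I,\sigma)$ is a function of $(R_i^\perp,Y_i)_i$, and is therefore independent of $(\chi_i)_i$.

*Step 2: a sufficient condition for equilibrium.* By (C.11), player 1 best responds at $\theta^\circ$. Player $j+1$ does so if and only if
$$\Big|\sum_{i\notin I}w_i\sigma_iD_{ij}\Big|\le\sum_{i\in I}w_i|D_{ij}|.$$
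Write $D_{ij}=\chi_i/\sqrt{d_D}+b_j'R_i^\perp$, where $b_j\in a^\perp$ has norm $\gamma:=\sqrt{1-1/d_D}$. Define
$$L:=\sum_{i\notin I}w_i\sigma_i\chi_i,\qquad M(b):=\sum_{i\in I}\Big|\frac{\chi_i}{\sqrt{d_D}}+b'R_i^\perp\Big|-\Big|b'\sum_{i\in I}w_i\sigma_iR_i^\perp\Big|.$$
By (C.11) and $w_i\ge1$, the point $\theta^\circ$ is an equilibrium whenever
$$|L|\le\sqrt{d_D}\,\min_jM(b_j).\tag{C.12}$$
Given $(R_i^\perp,Y_i)_i$ and $(\chi_i)_{i\in I}$, the right side is fixed and $L$ is centered normal with variance at most $4N$.

*Step 3: a lower bound on $M$.* We claim that, for an absolute $c_1>0$, $\min_jM(b_j)\ge c_1p$ with probability at least $1/2$, and with probability tending to one if $p\to\infty$. If $d_D=1$, then $b_1=0$ and $M(b_1)$ is a sum of $q$ independent half-normal variables, so the claim holds.

Suppose $d_D\ge2$, so that $\gamma^2\ge1/2$ and $q\ge\ell^5-1$. A common rotation of the $R_i^\perp$ preserves their law and leaves $(I,\sigma)$ unchanged. Thus $M(b_j)$ has the law of $M(\gamma u)$, where $u$ is uniform on the unit sphere of $a^\perp$ and independent of the data.

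W.o.p., $\min_i\|R_i^\perp\|^2\ge q/2$. By the union bound in the proof of Lemma 1(a), every matrix formed by $q$ of the vectors $R_i^\perp$ has norm at most $C\sqrt{q\ell}$ w.o.p. On these events, $\|\sum_{i\in I}w_i\sigma_iR_i^\perp\|\le Cq\ell^{3/2}$, and $u\mapsto M(\gamma u)$ is $Cq\ell^{3/2}$-Lipschitz. By the symmetry of $u$,
$$E_uM(\gamma u)\ge\gamma\sum_{i\in I}E_u|u'R_i^\perp|-C\sqrt q\,\ell^{3/2}\ge2c_1p$$
for a suitable $c_1$. Lévy's inequality states that a $\lambda$-Lipschitz function on this sphere deviates from its mean by more than $x$ with probability at most $2\exp(-qx^2/(C\lambda^2))$. Hence $M(\gamma u)<c_1p$ has conditional probability at most $2\exp(-q/(C\ell^3))$. A union bound over $j$ proves the claim.

*Step 4: conclusion.* By Steps 2 and 3, (C.12) has probability at least
$$\tfrac12P\big(|N(0,1)|\le c_1\sqrt{d_D}\,p/(2\sqrt N)\big),$$
and its probability tends to one if $d_Dp^2/N\to\infty$. This proves (4.1) and the last assertion.

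Averaging over $w^*$ gives a bound of the same order for $P(a'\hat\theta_N^*=0)$. The selection rule is odd under $Y\mapsto-Y$, so the unconditional law of $a'\hat\theta_N^*$ is symmetric. Therefore
$$\int_0^1\big\{P(q_a^*(\alpha)\le0)-(1-\alpha)\big\}\,d\alpha=P(a'\hat\theta_N^*\le0)-\tfrac12=\tfrac12P(a'\hat\theta_N^*=0),$$
which proves (4.2). ∎

**Proof of Corollary 1.** In the coordinates $\delta$, the update is $\delta\mapsto\delta-\hat\Gamma^{-1}F_w(\delta)/N$, where $\hat\Gamma$ is formed like $\hat J$ from $w_iH_iR_i'$. Lemma 1(b), (A.1), (B.1), and the Lipschitz property of $f$ give, w.o.p.,
$$\|\hat\Gamma-I\|\lesssim\sqrt p\,N^{-1/3}+pN^{-2/3}+r_0\lesssim N^{-1/12}.$$
Let $\delta^\circ:=\delta_w(-F_w^{\rm far}/N)$. By (C.1), on $\mathcal B$,
$$F_w(\delta)/N=\delta-\delta^\circ+\nu_w(\delta)-\nu_w(\delta^\circ)+\tilde O(p/N).$$
An update from a point of $\mathcal B$ therefore at least halves the distance to $\delta^\circ$, up to an additive $\tilde O(p/N)$. By (B.1), the initial distance is at most $r_0/8$. By induction, all iterates remain within $r_0/8$ of $\delta^\circ$, and hence in $\mathcal B$.

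The last iterate is within $\tilde O(p/N)$ of $\delta^\circ$. By (C.2), the bound (C.3) holds with $p/\sqrt N$ in place of $\eta_N$. The proofs of Theorems 1 and 2 now apply. ∎

### C.3. Auxiliary Lemmas

**Lemma 2.** *Uniformly on $\mathcal B$, $\mu(\delta):=Em_i(\delta)=\delta+\tilde O(p/N)$. For each regular $w$, w.o.p., $\nu_w$ is not redefined and (C.1) holds.*

*Proof.* Fix $\delta\in\mathcal B$ and put $y=R'\delta$. The event $|y|>\ell r_0$ has probability at most $2e^{-\ell^2/\kappa^2}$ and contributes negligibly to the expectations below. Outside it, $[y-h,y+h]\subset\mathcal N$, so
$$\int_{\mathcal N}\{K((y-x)/h)-\tau\}\,dx=y.$$
Since $f(x)=f(0)+O(r)$ on $\mathcal N$, (A.1) gives $\mu(\delta)=\delta+O(r^2)$. This is the first claim.

The map $m_i$ is continuous and piecewise linear, with derivative
$$(2h)^{-1}H_iR_i'\,1\{\varepsilon_i\in\mathcal N,\ |\varepsilon_i-R_i'\delta|\le h\}.$$
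By the same argument, this matrix has mean $I+O(r)$. The event in the indicator has probability at most $2\kappa h$. By Lemma 1(b), the Lipschitz constant of $\nu_w$ before redefinition is, w.o.p.,
$$\lesssim r+\frac{\sqrt{Nph}+p}{Nh}\lesssim r+\ell^{-k/2}.$$
This is at most $1/\ell$ because $k$ is large. Lemma 1(a) and (c) give $\|\nu_w(0)\|\lesssim r$, so $\nu_w$ is bounded by one.

The difference in (C.1) has the form $\sum_iw_ib_iH_i$ with $|b_i|\le1$. Here $b_i=0$ unless $|\varepsilon_i-R_i'\delta|\le h$ or $|R_i'\delta|>\ell r_0$. By Lemma 1(c) there are $\tilde O(p)$ such indices, and Lemma 1(a) completes the proof. ∎

The next proofs use a comparison of Gaussian vectors. If $A$ is positive semidefinite and $\bar A$ is positive definite, then, in Frobenius norm,
$$\|A^{1/2}-\bar A^{1/2}\|_F\le\|(A-\bar A)\bar A^{-1/2}\|_F.\tag{C.13}$$
This inequality appears in Eldan, Mikulincer, and Zhai (2020). To verify it, take eigenvectors $x$ of $A$ and $y$ of $\bar A$, with eigenvalues $s^2$ and $t^2$, where $s\ge0$ and $t>0$. The corresponding entries of the two matrices are $(s-t)x'y$ and $(s-t)(1+s/t)x'y$. Writing both vectors in terms of one standard normal vector, we can therefore couple $N(0,A)$ and $N(0,\bar A)$ so that, w.o.p., their distance is
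$$\lesssim\sqrt p\,\|A-\bar A\|\,\|\bar A^{-1/2}\|.\tag{C.14}$$

**Lemma 3.** *On an extension of the probability space there are $G$ and $G^*$ such that (C.2) holds w.o.p. and:*

*(a) $G\sim N(0,\Sigma)$ given the near data;*

*(b) $w^*$ is independent of the sample and $G$;*

*(c) $G^*\sim N(0,\Sigma)$ given the sample, $G$, and the counts of the near observations.*

*Proof.* Let $\xi_i:=H_i(1\{\varepsilon_i\le0\}-\tau)$. Setting $\xi_i$ to zero when $\|\xi_i\|>\ell\sqrt p$ changes nothing w.o.p., and changes its first two moments negligibly. We may thus apply Lemma 5 with $\lambda=2\ell\sqrt p$. Let $n$ be the number of near observations and $n^*$ the sum of their counts. W.o.p., $n+n^*\lesssim Nr\lesssim\sqrt{Np}$.

The window was chosen so that $\int_{\mathcal N}(1\{x\le0\}-\tau)\,dx=0$. Hence $E[\xi_i1\{\varepsilon_i\in\mathcal N\}]=O(r^2)$, while $E\xi_i=0$. Given the near data, the far $\xi_i$ are therefore i.i.d. with mean $O(r^2)$ and covariance $\Sigma+O(r)$. Their sum has conditional mean $\tilde O(p)$ and, w.o.p., conditional covariance $N\Sigma+\tilde O(\sqrt{Np})$. Lemma 5 and (C.14), applied conditionally, give $G$ satisfying (a) and the first half of (C.2). We construct $G$ without using $w^*$, so (b) holds. In particular, $\|F_{\mathbf 1}^{\rm far}\|\lesssim\sqrt{Np}$ w.o.p.

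Now condition as in (c). Then $F_{w^*}^{\rm far}$ is a sum of $N-n^*$ independent draws from the far $\xi_i$. W.o.p., its conditional mean is
$$\frac{N-n^*}{N-n}F_{\mathbf 1}^{\rm far}=F_{\mathbf 1}^{\rm far}+\tilde O(p).$$
Lemma 1(b) gives $\sum_{i\text{ far}}\xi_i\xi_i'=N\Sigma+\tilde O(\sqrt{Np})$, so its conditional covariance is also $N\Sigma+\tilde O(\sqrt{Np})$. A second application of Lemma 5 and (C.14) gives $G^*$ satisfying (c), with $F_{w^*}^{\rm far}-F_{\mathbf 1}^{\rm far}+\sqrt NG^*=\tilde O(p)$ w.o.p. On the exceptional conditioning events, take $G$ or $G^*$ to be an independent $N(0,\Sigma)$ vector. ∎

**Lemma 4.** *The bounds (C.7) hold in the product model.*

*Proof. Step 1: deleting observations.* For an index set $A$ with $|A|\le2$, let $w^A$ be $w$ with the entries in $A$ set to zero. If $w$ is regular and sums to $N$, then every $w^A$ is regular. W.o.p., none of the maps $\nu_{w^A}$ is redefined, and $\max_i(\|H_i\|+\|R_i\|)\lesssim\sqrt p$. Hence $\sup_\delta\|\nu_w(\delta)-\nu_{w^A}(\delta)\|\lesssim\sqrt p/N$. The contraction property gives, for all $t,t',y$,
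$$\|d_w(t,y)-d_{w^A}(t',y)\|\lesssim\frac{\sqrt p}N+\frac{|t-t'|}{\sqrt N},\qquad|\zeta_w(t,y)-\zeta_{w^A}(t,y)|\lesssim\sqrt{\frac pN}.\tag{C.15}$$
For $w=w^*$, the second bound also holds after applying $E^*$, w.o.p. Indeed, the exceptional counts have conditional probability at most $N^{-2}$ w.o.p., and $|\zeta_w|\le C\sqrt N$ always.

Let $t$ be one of the variables in (C.7). Define $t^A$ in the same way, with $\mathbf 1^A$ and $(w^*)^A$ in place of $\mathbf 1$ and $w^*$. Then $t^A$ depends only on $G$ and the observations outside $A$. The equation $t+\zeta(t)=g$ defining $\tilde T$ and the equation (C.6) defining $t_z$ have monotone left sides, with slopes at least $1/2$ in absolute value. So (C.15) gives $|t-t^A|\lesssim\sqrt{p/N}$ w.o.p.

From now on, fix a regular $w$ that sums to $N$. For $\zeta$, take $w=\mathbf 1$ and $y=G_\perp$. For $\zeta^*$, condition on $w^*=w$ and take $y=G_\perp+G_\perp^*$. The points
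$$\delta^A:=\pi\,d_{w^A}(t^A,y)\in\mathcal B$$
do not depend on the observations in $A$. By (C.15), they are all within $\tilde O(\sqrt p/N)$ of each other w.o.p.

*Step 2: decoupling.* Let $n_i(\delta):=a'(m_i(\delta)-\mu(\delta))$. By Lemma 2, w.o.p.,
$$\zeta_w(t,y)=N^{-1/2}\sum_iw_in_i(\delta^\emptyset)+\tilde O(p/\sqrt N).$$
There is a nonrandom $\bar h\lesssim p/N$ such that, w.o.p., $h+|R_i'(\delta^A-\delta^{A'})|\le\bar h$ and $|a'H_i|\le\ell$ for all $i,A,A'$. On this event, $m_i(\delta^A)=m_i(\delta^{A'})$ unless $|\varepsilon_i-R_i'\delta^A|\le\bar h$. Using Lemma 2 for $\mu$, we obtain
$$|n_i(\delta^A)-n_i(\delta^{A'})|\lesssim1\{|\varepsilon_i-R_i'\delta^A|\le\bar h\}+p/N.\tag{C.16}$$
Take $A=\emptyset$ and $A'=\{i\}$, sum over $i$, and apply Lemma 1(c). This gives, w.o.p.,
$$\zeta_w(t,y)=N^{-1/2}\sum_iw_in_i(\delta^{\{i\}})+\tilde O(p/\sqrt N).\tag{C.17}$$

*Step 3: moments.* Each summand in (C.17) has mean zero, because $\delta^{\{i\}}$ is independent of observation $i$. This proves the bound on the means. Also,
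$$E\,n_i(\delta^{\{i\}})^2\le E[(a'H)^21\{\varepsilon\in\mathcal N\}]\le Cr.$$
For $i\ne j$,
$$E\big[n_i(\delta^{\{i\}})n_j(\delta^{\{j\}})\big]=E\Big[\big(n_i(\delta^{\{i\}})-n_i(\delta^{\{i,j\}})\big)\big(n_j(\delta^{\{j\}})-n_j(\delta^{\{i,j\}})\big)\Big].$$
To see this, note that each of the three added terms vanishes when we integrate first over observation $i$ or over observation $j$.

Bound both factors by (C.16) with $A=\{i,j\}$. Given everything except observations $i$ and $j$, the two indicators are independent, and each has mean at most $2\kappa\bar h$. The cross moment is therefore $\tilde O(p^2/N^2)$. Summing over $i$ and $j$ yields $E\zeta_w(t,y)^2\lesssim r+p^2/N$, as required. ∎

**Lemma 5.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. centered vectors in $\mathbb R^p$ with $\|\xi_i\|\le\lambda$, where $n,p\le N$ and $\lambda\geq1$. On an extension of the probability space there is $\mathcal Z\sim N(0,n\operatorname{Cov}\xi_1)$ such that $\|\sum_i\xi_i-\mathcal Z\|\lesssim\lambda\sqrt p$ w.o.p.*

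*Proof.* We adapt the argument of Eldan, Mikulincer, and Zhai (2020), who bound the second moment of the coupling error.

Replace $\xi_i$ by its conditional mean given a finite partition of the ball into cells of diameter at most $N^{-2}$. The sum changes by at most $N^{-1}$ and its covariance by at most $N^{-3}$. We may thus work with a finitely supported law.

Split the support repeatedly into two parts until only singletons remain. The conditional means form a martingale from $0$ to $\xi_1$, each step of which takes two values. Realize each step by a linear Brownian motion along the segment joining these values, stopped at the endpoints. If the two values coincide, choose the branch by an independent draw. This gives a martingale $M_t=\int_0^tu_s\,dW_s$ and a stopping time $\varsigma$ such that $M_\varsigma$ has the law of $\xi_1$ and $\|M_t\|\le\lambda$. Here $W$ is a scalar Brownian motion, and $u_s$ is a unit vector before $\varsigma$ and zero afterwards.

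Since $\|M_t\|^2-t\wedge\varsigma$ is a martingale, the conditional expected remaining time is always at most $\lambda^2$. Hence $P(\varsigma>2m\lambda^2)\le2^{-m}$ for every integer $m\geq1$. Put $t_*:=2\lambda^2\lceil\ell^2\rceil$ and take $n$ independent copies. W.o.p., all of them stop before $t_*$.

Let $A_t:=I+\sum_iu_t^i(u_t^i)'$ and $\bar A_t:=EA_t$, and let $W^\circ$ be an independent Brownian motion in $\mathbb R^p$. By Lévy's characterization,
$$\tilde W_t:=\int_0^tA_s^{-1/2}\Big(\sum_iu_s^i\,dW_s^i+dW_s^\circ\Big)$$
is a standard Brownian motion in $\mathbb R^p$. Moreover,
$$\sum_iM_{t_*}^i+W_{t_*}^\circ=\int_0^{t_*}A_s^{1/2}\,d\tilde W_s.$$
We compare this with the Gaussian vector $\mathcal Z_0:=\int_0^{t_*}\bar A_s^{1/2}\,d\tilde W_s$.

The matrix $(A_s-\bar A_s)\bar A_s^{-1/2}$ is a sum of independent centered matrices, each of Frobenius norm at most 2. Their total variance is at most $nE[u_s'\bar A_s^{-1}u_s]\le p$. We use two dimension-free inequalities in Hilbert space, valid for $m\ge2$:

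- Such a sum has $L^m$ norm at most $C(\sqrt{mp}+m)$ (Pinelis, 1994).
- A continuous martingale starting at zero has $L^m$ norm at most $Cm$ times that of the square root of its total quadratic variation (Burkholder, 1988).

With (C.13) and Minkowski's inequality, they show that $\int_0^{t_*}(A_s^{1/2}-\bar A_s^{1/2})\,d\tilde W_s$ has $L^m$ norm at most $Cm^2\sqrt{pt_*}$. Taking $m=\ell^2$ in Markov's inequality shows that this integral is $\tilde O(\lambda\sqrt p)$ w.o.p. The same holds for $W_{t_*}^\circ$.

Finally, $\operatorname{Cov}\mathcal Z_0=t_*I+n\operatorname{Cov}M_{t_*}$. This matrix is at least $t_*I$, and it differs from the required covariance by at most
$$t_*+4n\lambda^2P(\varsigma>t_*)+N^{-3}\le2t_*$$
in norm. By (C.14), correcting the covariance costs $\tilde O(\sqrt{pt_*})=\tilde O(\lambda\sqrt p)$. The coupling transfers to the original variables by drawing $\mathcal Z$ from its conditional law given the discretized summands. ∎
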